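# Optimal Privacy Amplification by Sampling and Shuffling via Resampled Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Random batches amplify the privacy of differentially private stochastic gradient descent (DP-SGD) only when the noise exceeds a threshold. For Gaussian noise this threshold depends on the sampling scheme, and shuffling needs up to twice the noise of Poisson subsampling.

We determine the threshold when both the sampling scheme and the noise distribution are arbitrary. Take $n$ batches per epoch, at most $n^{1-\Omega(1)}$ epochs, constant $\varepsilon$ and superpolynomially small $\delta$. Under mild conditions on the parameters, the optimal noise multiplier is $(1+o(1))\sqrt{\ln(1/\delta)/2}\,/\ln n$. This is half of what Gaussian noise needs under any sampling scheme, and a quarter of what it needs under shuffling.

The optimum is attained by redrawing the Gaussian noise in the rare event that it is aligned with a gradient in the batch. This works with Poisson subsampling, and with shuffling if a vanishing fraction of each batch is ignored. The analysis uses the secrecy of the participation of the *other* elements. We show that amplifying a per-batch privacy guarantee cannot give the same result.

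## 1 Introduction

Each step of DP-SGD [ACG+16] sums the clipped gradients of a batch and adds Gaussian noise with standard deviation $\sigma$ in every coordinate. Choosing the batches at random allows a smaller $\sigma$, and much recent work asks which sampling scheme allows the smallest.

Chua et al. [CGK+24] showed that shuffling can be far less private than Poisson subsampling. Random allocation essentially removes this loss [CGH+25, FS25]. Feldman and Shenfeld [FS26] reduced shuffling to random allocation and proved that the three schemes agree at high noise. They also found that most published training runs lie in the low-noise regime, where shuffling needs about 1.5 to 2 times the noise of Poisson subsampling.

Behind these comparisons is a more basic question: given the dataset size, the batch size and the number of steps, how little noise can a private algorithm use? The works above vary the sampling scheme and keep the noise Gaussian. This is natural, since in high dimension no data-independent additive noise improves on the Gaussian [DSZ21, WBP26]. We show that it nevertheless costs a factor of two, as much as the whole gap between shuffling and Poisson subsampling.

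### 1.1 Our contributions

Let the dataset have $N=nB$ elements with gradients in the unit ball of $\mathbb R^d$. We consider $E$ epochs with batch size $B$, for a total of $T=nE$ steps, and write
$$L:=\ln(1/\delta),\qquad \sigma_*:=\frac{\sqrt{L/2}}{\ln n}.$$
The noise added to a batch sum may depend on the data. We say that it has *noise multiplier* $\sigma$ if, given the batch, its mean squared norm is at most $\sigma^2d$ and its mean has norm at most $1$.

**The optimal noise multiplier.** Our main result answers the question above in the low-noise regime, including the leading constant.

**Theorem 1.1 (Optimal noise).** *Fix $\varepsilon,c>0$ and let $n\to\infty$ with*
$$E\le n^{1-c},\qquad \ln(Nd)=o(L),\qquad L=o(\min\{B,d\}),\qquad L=n^{o(1)}.$$
*Over all sampling schemes with average batch size $(1+o(1))B$ and all noise distributions, the smallest noise multiplier for which $T$ adaptive steps can be $(\varepsilon,\delta)$-DP is $(1+o(1))\sigma_*$. It is attained by the resampled Gaussian mechanism (Definition 3.1), both with Poisson subsampling and with shuffling in which an $o(1)$ fraction of each batch is ignored.*

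The conditions hold, for example, when $B$ and $d$ are polynomial in $n$ and $\delta=n^{-\ln\ln n}$. The following table lists our bounds in this regime, up to factors $1+o(1)$.

| Noise and sampling scheme | $\sigma/\sigma_*$ | Reference |
|---|---|---|
| Gaussian, shuffling | at least $4$ | Proposition 5.2 |
| Gaussian, any scheme | at least $2$ | Proposition 5.2 |
| Resampled Gaussian, Poisson subsampling or trimmed shuffling | $1$ suffices | Theorem 3.2 |
| Any noise, any scheme | at least $1$ | Theorem 5.1 |

At a fixed noise level the gain in privacy is polynomial. For $\sigma=(1+\eta)\sigma_*$ with fixed $\eta\in(0,1)$, our mechanism has $\varepsilon=n^{-\Omega(1)}$, whereas Gaussian noise has $\varepsilon=\Omega(\ln n)$ under every sampling scheme.

**The mechanism.** At low noise, the privacy of Gaussian DP-SGD is limited by a single step in which the noise points along the gradient of the distinguished element. At $\sigma=\sigma_*$ this has probability about $\delta^{1/4}$. We compute the largest inner product of the noise with a gradient in the batch. If it is unusually large, we redraw the noise with a suitable probability. The cost is one inner product per element.

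**Amplification from the other elements.** The redrawing rule leaks information itself, because removing one element shifts the noise relative to the gradients of the others. The standard analysis would fix the rest of the batch and amplify the guarantee that remains. We show that this approach cannot go below $\sqrt2\,\sigma_*$ for any mechanism close to the Gaussian (Proposition 5.3).

We therefore keep the rest of the batch hidden. Our main lemma (Lemma 3.4) shows that an output produced by atypical noise is also explained by a different batch with typical noise, except on a part of the distribution of mass $O(\delta)$. The lemma holds for every configuration of gradients and in every dimension.

**The lower bound.** Under any scheme, some set of $k\approx L/\ln n$ elements lands in one batch with probability larger than $\delta$. If they share a gradient, their sum must be indistinguishable from noise, which forces $k^2/(2\sigma^2)\lesssim L$. Theorem 1.1 says that this is the only obstruction.

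### 1.2 Scope of the results

Theorems 3.2 and 5.1 are non-asymptotic. They determine the optimal noise up to a factor $1\pm\eta$ once $\delta\le(Nd)^{-C(\eta)}$. The constant $C(\eta)$ is large, and we do not claim a numerical gain at $\delta\approx1/N$.

Our algorithm is close in total variation to Gaussian DP-SGD with the same $\sigma$. It therefore inherits the utility guarantees of that algorithm, and it improves only the far tail of the privacy loss. We measure noise per step, so we do not address the benefit of correlating the noise across steps.

### 1.3 Related work

**Sampling schemes.** For Gaussian noise, Ertan and van Dijk [EvD26] prove a noise floor of $1/\sqrt{2\ln n}$, and Dong and Özgür [DO26] study the optimal sampling scheme. Our bound for shuffled Gaussian noise uses the instance and the test of [CGK+24]. Simulating random allocation with a permutation and padded batches follows [CGH+25]; see [FMT26] for more on padding.

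**Other noise distributions.** The optimality results of [DSZ21, WBP26] concern data-independent noise. Shaping the noise along the input vector is the idea behind the local randomizer PrivUnit [BDF+18, AFT22], which corresponds to batches of size one. The difficulty here is that all gradients in a batch share one noise vector.

**Techniques.** Using group privacy to obtain a $\ln(1/\delta)$ factor in a lower bound is due to Steinke and Ullman [SU16]. The auxiliary density in Section 4 is a distance-penalized likelihood, in the spirit of the private extensions in [BCSZ18, Fit26] and of the square-root lasso [BCW11]. The covering argument in that section is from [Zha02].

## 2 Preliminaries

We write $\varphi$ for the standard Gaussian density on $\mathbb R^d$, $\overline\Phi$ for the standard normal tail, and $[x]_+:=\max\{x,0\}$. For vectors $g_i$ we write $g_S:=\sum_{i\in S}g_i$, and for weights $\nu_i$ we write $\nu(S):=\sum_{i\in S}\nu_i$. We identify distributions with their densities.

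### 2.1 Algorithms and sampling schemes

A dataset is a tuple $(x_1,\dots,x_N)$, some of whose entries may be the null element $\bot$. A *sampling scheme* is a data-independent distribution over batches $S_1,\dots,S_T\subseteq[N]$.

At step $j$ the previous outputs, called the *view*, determine a function $f$ into the unit ball of $\mathbb R^d$ with $f(\bot)=0$. We call $g_i:=f(x_i)$ the *gradient* of element $i$. The algorithm releases $g_{S_j}+\zeta_j$, and its output is the sequence of all releases. It has noise multiplier $\sigma$ if, for every dataset and every step,
$$\mathbb E\big[\|\zeta_j\|^2\mid S_j\big]\le\sigma^2d,\qquad\big\|\mathbb E[\zeta_j\mid S_j]\big\|\le1.\tag{1}$$

We use two schemes.

- *Poisson subsampling* includes each element in each batch independently with probability $1/n$.
- *$\rho$-trimmed shuffling* splits a fresh random permutation into $n$ blocks of size $B$ in each epoch. It draws secret multinomial counts $(b_1,\dots,b_n)$ from $N$ trials, where each block has probability $(1-\rho)/n$. The $j$-th batch consists of the first $\min\{b_j,B\}$ elements of the $j$-th block.

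We analyze both through an *$(m,q,\rho)$-round scheme*, where $q\le1/n$ and $mq\le1-\rho$. The steps are grouped into rounds of $m$ consecutive steps. Independently for each element and round, the element is used in at most one step of the round, and each step has probability $q$.

Poisson subsampling is a $(1,1/n,1/2)$-round scheme. Trimmed shuffling can be coupled with the $(n,(1-\rho)/n,\rho)$-round scheme so that they agree unless some $b_j$ exceeds $B$. Indeed, given the counts, both choose uniformly random disjoint batches of these sizes. By Bernstein's inequality, the two schemes are within total variation distance
$$Te^{-\rho^2B/2}.\tag{2}$$

### 2.2 Privacy notions

Two datasets are *adjacent* if one is obtained from the other by replacing an element with $\bot$ (zero-out adjacency). An algorithm is *$(\varepsilon,\delta)$-DP* if its output distributions $U,U'$ on any two adjacent datasets satisfy $U(\mathcal E)\le e^\varepsilon U'(\mathcal E)+\delta$ for every event $\mathcal E$. We require this for every adaptive choice of the functions $f$.

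Iterating the definition gives *group privacy*: datasets at distance $k$ satisfy $U(\mathcal E)\le e^{k\varepsilon}(U'(\mathcal E)+k\delta)$.

### 2.3 Two geometric facts

**Fact 2.1 (Gaussian isoperimetry [Bor75]).** *If a closed set $K\subseteq\mathbb R^d$ has standard Gaussian measure at least $1-\overline\Phi(1)$, then for $z\sim\varphi$ and $x\ge0$ we have $\Pr[\operatorname{dist}(z,K)>x]\le\overline\Phi(1+x)$.*

**Fact 2.2 (Spherical caps [Bal97, Lemma 2.2]).** *If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr[\langle y,u\rangle>c\|y\|]\le e^{-dc^2/2}$ for every $y\in\mathbb R^d$ and $c\ge0$.*

## 3 The resampled Gaussian mechanism

In this section we define the mechanism and prove its privacy guarantee. The proof of the main lemma appears in Section 4.

### 3.1 The mechanism and its guarantee

**Definition 3.1 (Resampled Gaussian mechanism).** Given $\sigma,\tau,\lambda>0$, let
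$$w(u):=e^{-\lambda u+u^2/2}\ \text{ for }u\in[0,\lambda],\qquad w(u):=0\ \text{ for }u>\lambda.$$
On a batch $S$, the mechanism does the following.

1. Draw $z\sim\mathcal N(0,I_d)$ and set $u:=[\max_{i\in S}\langle z,g_i\rangle-\tau]_+$, with $u=0$ if $S$ is empty.
2. With probability $w(u)$, release $g_S+\sigma z$. Otherwise return to step 1.

The function $w$ is nonincreasing with $w(0)=1$, and null elements have no effect on the output.

**Theorem 3.2 (Privacy of resampled noise).** *For every $\eta\in(0,1]$ there is a constant $C$ with the following property. Given $n\ge C$ and $L\ge C\ln(NE)$, set*
$$\sigma:=(1+\eta)\sigma_*,\quad a:=\sqrt{L/2},\quad\theta:=\eta/12,\quad\tau:=\theta a,\quad\lambda:=(1+2\theta)a.$$
*Run the resampled Gaussian mechanism for $T$ steps with one of the following schemes:*

- *Poisson subsampling, in which case we put $\rho:=1/2$;*
- *$\rho$-trimmed shuffling, where $\max\{n^{-\eta/4},2\sqrt{L/B}\}\le\rho<1$.*

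*If*
$$\varepsilon:=\frac{24}{\rho}\left(\sqrt{\frac{EL\,(e^{1/\sigma^2}-1)}{n}}+\frac{L}{n^{\eta/3}}\right)\tag{3}$$
*is at most $1$, then the run is $(\varepsilon,\delta)$-DP. Moreover, it is within total variation distance $\delta^{\eta^2/1000}$ of the run with $\mathcal N(0,\sigma^2I_d)$ noise, and it has noise multiplier $(1+\delta^{\eta^2/1000})\sigma$.*

Up to the factor $O(1/\rho)$, the first term of (3) is the central limit approximation for subsampled Gaussian noise [BDLS20].

Throughout this section we divide all outputs by $\sigma$ and write
$$\mu:=1/\sigma,\qquad z_S:=y-\mu g_S,\qquad u_S:=\Big[\max_{i\in S}\langle z_S,g_i\rangle-\tau\Big]_+.$$
The output density on batch $S$ is $P_S(y)=\varphi(z_S)w(u_S)/Z_S$, where $Z_S$ is the acceptance probability. We also set
$$\varepsilon_0:=\mu(\tau+\lambda),\quad\beta:=Ne^{-\tau^2/3},\quad\omega:=2e^{\varepsilon_0+\mu^2/2-\lambda^2/2},\quad\xi:=T\omega e^{(1/2+\theta)a^2}.$$
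The parameters satisfy
$$a\mu=\frac{\ln n}{1+\eta},\qquad\varepsilon_0=\frac{1+\eta/4}{1+\eta}\ln n\le\Big(1-\frac{3\eta}8\Big)\ln n,\qquad\frac a\mu\ge\frac C2.\tag{4}$$
For large $C$ it follows that $\mu\le\tau/10$ and $\mu^2\le\ln n$. Since $\lambda^2/2\ge(1/2+2\theta)a^2$, we have
$$\beta=N\delta^{\eta^2/864},\qquad T\omega\le\xi\le2Tn^2\delta^{\theta/2}.$$
By enlarging $C$ we can thus make $\beta$, $\omega$ and $\xi$ smaller than any fixed power of $1/(NE)$. A union bound gives $1-\beta\le Z_S\le1$.

### 3.2 Two lemmas

The first lemma bounds the likelihood ratio of one step by $2e^{\varepsilon_0}$, up to a small multiple of the Gaussian density. The function $w$ is chosen for this purpose.

**Lemma 3.3 (One step).** *Given a batch $S$ and an index $i\notin S$, let $P:=P_{S\cup\{i\}}$, $Q:=P_S$ and $P^\circ:=\min\{P,2e^{\varepsilon_0}Q\}$. Then there is a distribution $\widetilde P$ such that*
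$$P^\circ\le P\le P^\circ+\omega\,\varphi(z_S),\qquad P^\circ\le\widetilde P\le P^\circ+\omega Q,\tag{5}$$
*and*
$$\widetilde P\le3e^{\varepsilon_0}Q,\qquad\int\frac{\widetilde P^2}{Q}-1\le\chi:=e^{\mu^2}-1+\frac1E.\tag{6}$$

*Proof.* Let $z:=z_{S\cup\{i\}}$ and $u:=u_{S\cup\{i\}}$. To bound $P$ we may assume $u\le\lambda$. Since $z_S=z+\mu g_i$, we have $u_S\le u+\mu$ and $\varphi(z)\le e^{\mu(\tau+u)+\mu^2/2}\varphi(z_S)$. Hence
$$\varphi(z)w(u)\le e^{\varepsilon_0}\varphi(z_S)\,e^{-\lambda(u+\mu)+(u+\mu)^2/2}.$$
If $u+\mu\le\lambda$, the last factor equals $w(u+\mu)\le w(u_S)$. Otherwise it is at most $e^{\mu^2/2-\lambda^2/2}$. The acceptance probabilities lie in $[1/2,1]$, so $P\le2e^{\varepsilon_0}Q+\omega\varphi(z_S)$. This gives the first half of (5).

Let $c:=1-\int P^\circ\le\omega$ and $\widetilde P:=P^\circ+cQ$. This gives the second half of (5) and the first half of (6). Also,
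$$\int\widetilde P^2/Q\le\int(P^\circ)^2/Q+2\omega.$$

We split the last integral according to whether $u_S=0$. On $\{u_S=0\}$ we have $P^2/Q\le(1-\beta)^{-2}\varphi(z)^2/\varphi(z_S)$, whose integral is at most $(1-\beta)^{-2}e^{\mu^2}$. On $\{u_S>0\}$ we use $(P^\circ)^2/Q\le2e^{\varepsilon_0}P$. On this set some $l\in S$ has $\langle z,g_l\rangle>\tau-\mu$, which has probability at most $2\beta$ under $P$. In total,
$$\int\widetilde P^2/Q\le(1-\beta)^{-2}e^{\mu^2}+4\beta e^{\varepsilon_0}+2\omega\le e^{\mu^2}+1/E.\qquad\square$$

The error $\omega$ is about $\delta^{1/4}$, so it cannot be charged to $\delta$. The next lemma absorbs it using the randomness of the batch. We call $S$ *typical for $y$* if $\langle z_S,g_i\rangle\le\theta a$ for all $i\in S$.

**Lemma 3.4 (Hiding atypical noise).** *For every $\theta\in(0,1]$ there is a constant $C'$ with the following property. Let $(g_i)$ be at most $N$ vectors in the unit ball, and let $a,\mu,p>0$ satisfy*
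$$a^2\ge C'\ln(2N),\qquad a\mu\ge C',\qquad a/\mu\ge C',\qquad p\le e^{-(1+\theta)a\mu}.$$
*Let $S$ be a random set of indices with $\Pr[S]\propto p^{|S|}$. Then there is a function $\Gamma\ge0$ with $\int\Gamma\le4e^{-2a^2}$ such that, for every $y$,*
$$e^{-a^2/2}\,\mathbb E_S[\varphi(z_S)]\le e^{\theta a^2}\,\mathbb E_S\big[\varphi(z_S)\mathbf 1\{S\text{ is typical for }y\}\big]+\Gamma(y).$$

### 3.3 Proof of Theorem 3.2

We first consider an $(m,q,\rho)$-round scheme. Fix adjacent datasets whose distinguished element is $x$ or $\bot$, with output densities $U_x$ and $U_\bot$.

Let $J\subseteq[T]$ be the set of steps that use the distinguished element. Let $S_j$ now denote the set of *other* elements used at step $j$, and let $\mathbf S:=(S_1,\dots,S_T)$. For a fixed output $(y_1,\dots,y_T)$, let $P_j,Q_j,P_j^\circ,\widetilde P_j$ be the densities of Lemma 3.3 for the batch $S_j$ and the view $y_{<j}$, evaluated at $y_j$. Then
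$$U_\bot=\mathbb E_{\mathbf S}\prod_jQ_j,\qquad U_x=\mathbb E_{\mathbf S,J}\prod_{j\in J}P_j\prod_{j\notin J}Q_j.$$
Define $\widetilde U$ like $U_x$, with $\widetilde P_j$ in place of $P_j$.

**Comparing $\widetilde U$ with $U_\bot$.** Fix $\mathbf S$. The likelihood ratio $\Lambda$ of $\widetilde U$ to $U_\bot$ is a product, over the rounds, of factors $1+X$ with
$$X:=q\sum_{j\text{ in the round}}\big(\widetilde P_j/Q_j-1\big)\ge\rho-1.$$
Under $U_\bot$ the terms of $X$ are martingale differences. By (6) they are bounded by $3qe^{\varepsilon_0}$ in absolute value and have conditional variance at most $q^2\chi$.

Let $\alpha:=4L/\varepsilon$ and $t:=2\alpha/\rho$. By (3) and (4), $3tqe^{\varepsilon_0}\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get, conditionally on the earlier rounds,
$$\mathbb E\cosh(tX)\le e^{t^2q^2\chi m}.$$
For $x\ge\rho-1$ we have $|\ln(1+x)|\le|x|/\rho$. The second derivative of $(1+x)^{\pm\alpha}$ is therefore at most $t^2e^{t|x|}\le2t^2\cosh(tx)$. Integrating twice gives
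$$(1+X)^{\pm\alpha}\le1\pm\alpha X+2(\cosh(tX)-1).$$
Since $2e^s-1\le e^{2s}$, multiplying over the rounds and using (3) yields
$$\mathbb E\,\Lambda^{\pm\alpha}\le\exp(2t^2q^2\chi T)\le\exp\Big(\frac{128L^2\chi E}{\varepsilon^2\rho^2n}\Big)\le e^L.$$
Hence $\mathbb E[\Lambda\mathbf 1\{\Lambda>e^{3\varepsilon/4}\}]\le e\delta^2$ and $\Pr[\Lambda<e^{-3\varepsilon/4}]\le\delta^2$. Averaging over $\mathbf S$, every event $\mathcal E$ satisfies
$$\widetilde U(\mathcal E)\le e^{3\varepsilon/4}U_\bot(\mathcal E)+e\delta^2,\qquad U_\bot(\mathcal E)\le e^{3\varepsilon/4}\widetilde U(\mathcal E)+\delta^2.\tag{7}$$

**Comparing $\widetilde U$ with $U_x$.** Here we do not fix $\mathbf S$. Let $p:=q/(1-mq)\le n^{-1+\eta/4}$. For every fixed set $J$ and step $j\notin J$,
$$\Pr[J\cup\{j\}]\le p\Pr[J]\le\Pr[J].$$
For numbers $0\le A_j^\circ\le A_j$ we also have
$$\prod_jA_j\le\prod_jA_j^\circ+\sum_j(A_j-A_j^\circ)\prod_{l\ne j}A_l.$$
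We apply this to the factors with $j\in J$, taking $A_j^\circ=P_j^\circ$ and either $A_j=\widetilde P_j$ or $A_j=P_j$. By (5),
$$\widetilde U\le U_x+T\omega\,\widetilde U,\qquad U_x\le\widetilde U+\omega\sum_{j=1}^TY_j,\tag{8}$$
where
$$Y_j:=\sum_{J\not\ni j}\Pr[J]\ \mathbb E_{\mathbf S}\Big[\varphi(y_j-\mu g_{S_j})\prod_{l\in J}P_l\prod_{l\notin J\cup\{j\}}Q_l\Big].$$

Condition on all $S_l$ with $l\ne j$. For a fixed output, the two products in $Y_j$ are now constant. The batch $S_j$ is a subset of the elements not used elsewhere in its round, and it has probability proportional to $p^{|S_j|}$. By (4), Lemma 3.4 applies to it. Whenever $S_j$ is typical for $y_j$, we have $\varphi(y_j-\mu g_{S_j})\le Q_j$. Therefore
$$Y_j\le e^{(1/2+\theta)a^2}U_x+e^{a^2/2}\,\Gamma_j,$$
where $\Gamma_j$ is defined like $Y_j$, with $\Gamma(y_j)$ in place of the Gaussian factor.

Integrating over $y_T,y_{T-1},\dots,y_1$ in this order gives $\int\Gamma_j\le4e^{-2a^2}=4\delta$. Substituting in (8), every event satisfies
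$$(1-\xi)\,\widetilde U(\mathcal E)\le U_x(\mathcal E),\qquad(1-\xi)\,U_x(\mathcal E)\le\widetilde U(\mathcal E)+4\xi\delta.\tag{9}$$

**Conclusion.** Since $\varepsilon\ge1/n$, we may assume $\xi\le\varepsilon/100$. Then (7) and (9) show that the run with the round scheme is $(\varepsilon,\delta/2)$-DP. This covers Poisson subsampling. For trimmed shuffling, (2) adds at most $(1+e)T\delta^2\le\delta/2$.

The first draw of every step is accepted except with total probability $T\beta\le\delta^{\eta^2/1000}$, which gives the total variation bound. The accepted $z$ has density at most $\varphi/(1-\beta)$, so $\mathbb E\|z\|^2\le d/(1-\beta)$. By the Cauchy–Schwarz inequality, $\|\mathbb Ez\|\le\sqrt\beta/(1-\beta)\le1/\sigma$. This gives the claimed noise multiplier. $\square$

## 4 Hiding atypical noise among the other elements

In this section we prove Lemma 3.4. We pass to an auxiliary noise density under which an atypical displacement $r$ costs $a\|r\|$ in log-likelihood. We then add elements to the batch until what remains of $r$ is not aligned with any gradient in the batch. As long as $\|r\|\le2a$, the amount $a\|r\|$ pays both for the added elements and for the Gaussian cost of the remainder. Larger displacements have mass $O(e^{-2a^2})$, which determines the constant in Theorem 1.1.

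Let $\gamma:=c_0\theta^3$ for a small absolute constant $c_0$, and set
$$\tau:=\theta a,\quad s:=\gamma a,\quad h:=\lceil s/\mu\rceil,\quad\Delta:=17\mu s/\theta,\quad M:=8a/(\theta\mu).$$
We choose $C'$ large after $\gamma$. Then $\mu s$, $s/\mu$ and $s^2/\ln(2N)$ are as large as needed in terms of $\theta$, and $s\le\mu h\le2s$. The constants in $O(\cdot)$ below are absolute and do not depend on $c_0$.

### 4.1 An auxiliary noise density

Let
$$K:=\{z:|\langle z,g_i\rangle|\le s\text{ for all }i\},\qquad D(z):=\operatorname{dist}(z,K),\qquad H(z):=\varphi(z)e^{D(z)^2/2}.$$
The set $K$ has Gaussian measure at least $1-2Ne^{-s^2/2}$. Fact 2.1 therefore gives
$$\int H\le1+\int_0^\infty xe^{x^2/2}\,\overline\Phi(1+x)\,dx\le1+\int_0^\infty xe^{-x}\,dx=2.$$
The identity $\|z\|^2/2-D(z)^2/2=\max_{k\in K}(\langle z,k\rangle-\|k\|^2/2)$ shows that
$$|\ln H(z+\mu g_i)-\ln H(z)|\le\mu s\qquad\text{for all }z\text{ and }i.\tag{10}$$

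Let $r_S$ be $z_S$ minus its projection onto $K$, and let $D_S:=\|r_S\|$. Define
$$\Gamma(y):=2\,\mathbb E_S\big[H(z_S)e^{-aD_S}\mathbf 1\{D_S>2a\}\big],$$
so that $\int\Gamma\le4e^{-2a^2}$.

Fix $y$ and give each set $S$ the weight
$$W(S):=p^{|S|}H(z_S)e^{-aD_S}.$$
Let $W_0$ be the total weight. We have $He^{-aD}\ge e^{-a^2/2}\varphi$ pointwise. If the sets with $D_S>2a$ carry at least half of $W_0$, the lemma thus follows from the term $\Gamma(y)$ alone. Otherwise it suffices to prove
$$\sum_{S\text{ typical}}p^{|S|}\varphi(z_S)\ge e^{-\theta a^2}W_0.\tag{11}$$

### 4.2 Fixing the displacement

We assign a label to every $S$ with $D_S\le2a$. Start from $\hat r=0$. While some $i$ has $|\langle r_S-\hat r,g_i\rangle|>s$, add $\pm sg_i$ to $\hat r$, using the sign of that inner product. Each update decreases $\|r_S-\hat r\|^2$ by at least $s^2$, so there are at most $4/\gamma^2$ updates. The label is $(\hat r,\lfloor D_S/s\rfloor)$.

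There are at most $(2N+1)^{4/\gamma^2}(2/\gamma+1)\le e^{s^2}/4$ labels. Hence some class $\mathcal C$ of sets with a common label has $W(\mathcal C)\ge2e^{-s^2}W_0$. Let $r$ be the vector $r_S$ of one of its members, and let $D_0:=\|r\|\le2a$. For all $S\in\mathcal C$ and all $i$,
$$|\langle r_S-r,g_i\rangle|\le2s,\qquad|D_S-D_0|\le s.\tag{12}$$

Suppose first that $D_0\le\tau/2$. Then every $S\in\mathcal C$ is typical, because $\langle z_S,g_i\rangle\le s+D_S\le\tau$. It also satisfies $p^{|S|}\varphi(z_S)\ge W(S)$, because $D_S\le2a$. This gives (11).

From now on we assume $D_0>\tau/2$, so that $D_S\ge\tau/4$ on $\mathcal C$. Define the tilted rates
$$\pi_i:=p\exp\big(a\mu\langle r,g_i\rangle/D_0\big).$$

**Claim 4.1 (Deleting a few elements).** *Given $S\in\mathcal C$ and $R\subseteq S$ with $|R|\le h$, we have $W(S)\le W(S\setminus R)\prod_{i\in R}e^\Delta\pi_i$.*

*Proof.* By (12), $|\langle r_S,g_i\rangle/D_S-\langle r,g_i\rangle/D_0|\le3s/D_S$. Together with $\mu|R|\le2s$, this gives
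$$D_{S\setminus R}\le\|r_S+\mu g_R\|\le D_S+\frac{\mu\langle r_S,g_R\rangle}{D_S}+\frac{\mu^2|R|^2}{2D_S}\le D_S+\frac{\mu\langle r,g_R\rangle}{D_0}+\frac{4\mu s|R|}{D_S}.$$
Multiplied by $a$, the last term is at most $16\mu s|R|/\theta$. By (10), the factor $H$ changes by at most $e^{\mu s|R|}$. $\square$

### 4.3 Choosing the elements to add

**Claim 4.2 (Fractional additions).** *There are $\kappa\in[e^{2\Delta},e^{3\Delta}]$ and weights $0\le\nu_i\le\kappa\pi_i$ of total mass at most $M$ with the following properties. Let*
$$v:=\mu\sum_i\nu_ig_i,\qquad r':=r-v,\qquad V:=\{i:\langle r',g_i\rangle>\tau/2\}.$$
*Then $\|r'\|\le2a$, $\ \kappa\pi(V)=\nu(V)\le h$, and*
$$aD_0-\|r'\|^2/2\ge a\langle r,v\rangle/D_0.\tag{13}$$

*Proof.* For a given $\kappa$, let $\nu$ minimize
$$\tfrac12\Big\|r-\mu\sum_i\nu_ig_i\Big\|^2+\frac{\mu\tau}4\sum_i\nu_i\qquad\text{subject to }0\le\nu_i\le\kappa\pi_i.$$
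The minimum is nonincreasing in $\kappa$, and comparison with $\nu=0$ shows that it lies in $[0,2a^2]$. This gives $\sum_i\nu_i\le M$ and $\|r'\|\le2a$.

Start from $\kappa=e^{2\Delta}$ and double $\kappa$ repeatedly. After at most $\lceil16/(\gamma\theta)\rceil$ doublings we reach a value at which one more doubling decreases the minimum by less than $s\tau/8$. We fix this $\kappa$. It is at most $e^{3\Delta}$ because $\Delta$ is large.

The partial derivative of the objective is negative at every $i\in V$, so $\nu_i=\kappa\pi_i$ on $V$. Suppose $\nu(V)>h$. Then increasing $\nu$ proportionally on $V$ by total mass $h$ is feasible for $2\kappa$. It changes the objective by at most
$$-\mu h\tau/4+\mu^2h^2/2\le-s\tau/8,$$
which contradicts the choice of $\kappa$. Hence $\nu(V)\le h$.

Finally, scaling $\nu$ down cannot decrease the objective, so $\langle r',v\rangle\ge0$. Therefore $\langle r,r'\rangle\ge\|r'\|^2$. Since $a/D_0\ge1/2$,
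$$\|r'\|^2/2\le a\langle r,r'\rangle/D_0=aD_0-a\langle r,v\rangle/D_0.\qquad\square$$

Next we round $\nu$. We have $3\Delta\le\theta a\mu$, so the hypothesis on $p$ gives $\kappa\pi_i\le1$. Call a set $A$ *good* if
$$|A|\le4M\qquad\text{and}\qquad\|\mu g_A-v\|\le3s.$$

**Claim 4.3 (Rounding).** *There is a set $I$ disjoint from $V$ such that $\kappa\pi(I)\le4M$ and*
$$\sum_{A\subseteq I\text{ good}}\ \prod_{i\in A}\pi_i\ge e^{-O(as/\theta^2)}.$$

*Proof.* Put each $i\notin V$ in $I$ independently with probability $\nu_i/(\kappa\pi_i)$. Then put each $i\in I$ in $A$ independently with probability $\kappa\pi_i$. Overall, $A$ contains each $i\notin V$ independently with probability $\nu_i$.

The quantities $|A|$, $\kappa\pi(I)$ and $\|g_A-\mathbb Eg_A\|^2$ each have expectation at most $M$. By Markov's inequality, all three are at most $4M$ with probability at least $1/4$. In that case $A$ is good, because
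$$\|\mu g_A-v\|\le2\mu\sqrt M+\mu\,\nu(V)\le s+2s.$$
Here $2\mu\sqrt M\le s$ holds since $a/\mu$ is large.

Fix a set $I$ with $\kappa\pi(I)\le4M$ for which $A$ is good with conditional probability at least $1/4$. Each good $A$ has conditional probability at most $\kappa^{4M}\prod_{i\in A}\pi_i$. The claim follows since $\kappa^{4M}\le e^{12\Delta M}=e^{O(as/\theta^2)}$. $\square$

### 4.4 Proof of Lemma 3.4

It remains to prove (11). Let $X:=I\cup V$. We delete $X$ from each batch in $\mathcal C$ and then insert a good subset of $I$.

**Deletion.** By Claims 4.2 and 4.3, $\kappa\pi(X)\le5M$. Since $M/h\le8/(\gamma\theta)$ and $\mu s$ is large,
$$e^\Delta\pi(X)\le5Me^{-\Delta}\le he^{-1-\mu s}.$$
We apply Claim 4.1 and sum over the sets $R\subseteq X$ of size $h$. This shows that the sets $S\in\mathcal C$ with $|S\cap X|\ge h$ have total weight at most
$$W_0\,\frac{(e^\Delta\pi(X))^h}{h!}\le W_0e^{-\mu sh}\le W_0e^{-s^2}.$$
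The remaining sets form a family $\mathcal C'$ with $W(\mathcal C')\ge e^{-s^2}W_0$.

Let $\mathcal D:=\{S\setminus X:S\in\mathcal C'\}$. By Claim 4.1 again,
$$W(\mathcal C')\le W(\mathcal D)\prod_{i\in X}(1+e^\Delta\pi_i)\le e^hW(\mathcal D).$$
Since $h\le s^2$, we obtain
$$W(\mathcal D)\ge e^{-2s^2}W_0.\tag{14}$$

**Insertion.** Take $S\in\mathcal C'$ and a good set $A\subseteq I$. Let $S^-:=S\setminus X$ and $S':=S^-\cup A$. Then
$$z_{S'}=z_S-v+b,\qquad\text{where }\|b\|\le\mu|S\cap X|+3s\le5s.$$
The set $S'$ is disjoint from $V$. Thus, by (12), every $i\in S'$ satisfies
$$\langle z_{S'},g_i\rangle=\langle z_S-r_S,g_i\rangle+\langle r_S-r,g_i\rangle+\langle r',g_i\rangle+\langle b,g_i\rangle\le s+2s+\tau/2+5s\le\tau.$$
So $S'$ is typical.

We now bound its likelihood. By (12), $|\langle r_S-r,v\rangle|\le2s\mu M$, and hence
$$\|r_S-v\|^2=\|r'\|^2+D_S^2-D_0^2-2\langle r_S-r,v\rangle\le\|r'\|^2+O(as/\theta).$$
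Since $D_{S'}\le\|r_S-v\|+5s$, it follows that $D_{S'}^2\le\|r'\|^2+O(as/\theta)$. We also have $D_{S^-}\ge D_0-3s$, and (10) gives $H(z_{S'})\ge e^{-4\mu sM}H(z_{S^-})$. Therefore
$$
\begin{aligned}
p^{|S'|}\varphi(z_{S'})&=p^{|S'|}H(z_{S'})\,e^{-D_{S'}^2/2}\\
&\ge W(S^-)\,p^{|A|}\exp\big(aD_0-\|r'\|^2/2-O(as/\theta)\big)\\
&\ge W(S^-)\,e^{-O(as/\theta)}\prod_{i\in A}\pi_i.
\end{aligned}
$$
The last step uses (13) and $\|\mu g_A-v\|\le3s$.

**Summation.** Distinct pairs $(S^-,A)$ give distinct sets $S'$, because $A\subseteq X$ and $S^-\cap X=\emptyset$. Summing over $S^-\in\mathcal D$ and good $A\subseteq I$, and using (14) and Claim 4.3, we get
$$\sum_{S'\text{ typical}}p^{|S'|}\varphi(z_{S'})\ge e^{-O(as/\theta^2)}W_0=e^{-O(c_0\theta a^2)}W_0.$$
For small enough $c_0$ this is (11). $\square$

## 5 Lower bounds

In this section we prove that no algorithm can use asymptotically less noise, which completes the proof of Theorem 1.1. We then bound what Gaussian noise and per-batch guarantees can achieve.

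### 5.1 Arbitrary noise and sampling schemes

**Theorem 5.1 (Noise floor).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge4$ be real, and suppose that $L\ge C(\ln(nd)+\varepsilon)$ and $d\ge CL$. If an algorithm with noise multiplier $\sigma$ is $(\varepsilon,\delta)$-DP and $\mathbb E|S_j|\ge N/n\ge L$ at some step $j$, then*
$$\sigma\ge(1-\eta)\frac{\sqrt{L/2}}{\ln(2n)+\varepsilon}.$$

*Proof.* Let $\ell:=\ln(2n)+\varepsilon$ and $k:=\lfloor(1-\eta/2)L/\ell\rfloor\le N/(2n)$. Suppose the conclusion fails. Then (1) holds with $\sigma=(1-\eta)\sqrt{L/2}/\ell$.

By Jensen's inequality, a uniformly random set of $k$ indices is contained in $S_j$ with probability at least
$$\mathbb E\big[([|S_j|-k]_+/N)^k\big]\ge(2n)^{-k}.$$
Fix a set $R$ of $k$ indices with $\Pr[R\subseteq S_j]\ge(2n)^{-k}$.

Take $f(x)=x$ on the unit ball. For a unit vector $u$, consider the dataset that equals $u$ on $R$ and is null elsewhere. Let $y$ be the release at step $j$, and define
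$$c:=\frac{k-2}{k+\sigma\sqrt d},\qquad Y:=\langle y,u\rangle-c\|y\|.$$
Given $R\subseteq S_j$, we have $y=ku+\zeta_j$. Then (1) gives $\mathbb E\|y\|^2\le(k+\sigma\sqrt d)^2\le4d^2$ and $\mathbb EY\ge1$. Since $Y\le\|y\|$, the Cauchy–Schwarz inequality shows that $Y>0$ with conditional probability at least $1/(4d^2)$.

Now let $u$ be uniform on the sphere. On the all-null dataset $y$ is independent of $u$, so Fact 2.2 gives $\Pr[Y>0]\le e^{-dc^2/2}$. Group privacy, averaged over $u$, yields
$$\frac1{4d^2}\le e^{k\ell}\big(e^{-dc^2/2}+k\delta\big).$$
As $C$ grows, $k\to\infty$ and $k/(\sigma\sqrt d)\to0$. Hence $dc^2/(2L)$ tends to $(1-\eta/2)^2/(1-\eta)^2>1$. For large $C$ the right-hand side is therefore at most $(k+1)\delta^{\eta/2}<1/(4d^2)$, a contradiction. $\square$

*Proof of Theorem 1.1.* The lower bound is Theorem 5.1, applied with $(1+o(1))n$ in place of $n$.

For the upper bound, fix $\eta\in(0,1]$ and apply Theorem 3.2. For trimmed shuffling take $\rho=\max\{2\sqrt{L/B},1/\ln n\}=o(1)$. The quantities $1/\rho$, $L$ and $e^{1/\sigma^2}\le\exp(2\ln^2(n)/L)$ are all $n^{o(1)}$. The value in (3) is thus $n^{-\Omega(1)}$, and it is eventually below any fixed $\varepsilon$. Since $\eta$ is arbitrary, the theorem follows. $\square$

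Theorem 1.1 also holds under replacement adjacency. The upper bound transfers by group privacy with $k=2$, and the lower bound can use the zero vector in place of $\bot$.

### 5.2 Gaussian noise

**Proposition 5.2 (Gaussian noise floors).** *Suppose a run with $\mathcal N(0,\sigma^2I_d)$ noise is $(\varepsilon,\delta)$-DP.*

1. *If $\mathbb E|S_j|\ge N/n$ at some step, then $\delta\ge\frac1{2n}\overline\Phi\big(\sigma(\ln(2n)+\varepsilon)\big)$.*
2. *If an epoch is shuffled into $n$ full batches, then $\delta\ge\frac12\overline\Phi\big(\sigma(\ln(4\sqrt n)+\varepsilon)\big)$.*

*In the regime of Theorem 1.1, these give $\sigma\ge(2-o(1))\sigma_*$ and $\sigma\ge(4-o(1))\sigma_*$, respectively.*

*Proof.* Both instances are one-dimensional. Write $G_i:=\mathcal N(i,\sigma^2)$.

For the first claim, some element lies in $S_j$ with probability at least $1/n$. Give it gradient $1$ and make all other elements null. On the event $\mathcal E:=\{y\ge1+\sigma^2(\ln(2n)+\varepsilon)\}$ we have $G_1\ge2ne^\varepsilon G_0$. Hence
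$$\delta\ge G_1(\mathcal E)/n-e^\varepsilon G_0(\mathcal E)\ge G_1(\mathcal E)/(2n).$$

For the second claim we follow [CGK+24]. Give the distinguished element gradient $1$ and all others gradient $-1$. After a shift, $n-1$ releases follow $G_0$, and the remaining one follows $G_2$ on $x$ and $G_1$ on $\bot$. On $\mathcal E:=\{y\ge2+\sigma^2(\ln(4\sqrt n)+\varepsilon)\}$ we have $G_2\ge4e^\varepsilon\max\{G_1,nG_0\}$. The event that some release lies in $\mathcal E$ gives
$$\delta\ge G_2(\mathcal E)-e^\varepsilon\big(G_1(\mathcal E)+nG_0(\mathcal E)\big)\ge G_2(\mathcal E)/2.$$

The asymptotic statements follow from $\ln\overline\Phi(x)=-(1+o(1))x^2/2$. $\square$

### 5.3 Per-batch guarantees

The tight amplification theorem for Poisson subsampling turns an $(\varepsilon_0,\delta_0)$ guarantee into $(\ln(1+(e^{\varepsilon_0}-1)/n),\delta_0/n)$ [BBG18]. Certifying a constant $\varepsilon$ in this way requires $\varepsilon_0\le\ln n+O(1)$ and $\delta_0\le n\delta$. By the next proposition, a mechanism close to the Gaussian then needs $\sigma\ge(\sqrt2-o(1))\sigma_*$.

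**Proposition 5.3 (Limit of per-batch guarantees).** *Let $\varepsilon_0\ge1$, and let $L/\varepsilon_0$, $B/L$ and $d/L$ tend to infinity. Suppose a mechanism maps every batch $S$ of at most $B$ unit vectors to a distribution $P_S$ within total variation distance $1/2$ of $\mathcal N(g_S,\sigma^2I_d)$. If $P_{S\cup\{x\}}(\mathcal E)\le e^{\varepsilon_0}P_S(\mathcal E)+\delta$ for all such batches and all events, then $\sigma\ge(1-o(1))\sqrt L/\varepsilon_0$.*

*Proof.* Fix $\eta\in(0,1/10)$ and suppose $\sigma^2\le(1-9\eta)L/\varepsilon_0^2$. By adding Gaussian noise we may assume equality. Set
$$k:=\lfloor(1-2\eta)L/\varepsilon_0\rfloor,\quad h:=\lfloor\eta k\rfloor,\quad c:=1-h/k,\quad s:=\sqrt{1-c^2},\quad m:=\lceil2/\eta^2\rceil+2.$$
Let $e_1,\dots,e_m$ be a uniformly random orthonormal frame. Define unit vectors $u_1:=e_1$ and $u_j:=cu_{j-1}+se_j$.

For $j<m$, let $S_j$ consist of $h$ copies of each of $u_1,\dots,u_j$. Let $S_m$ consist of $S_{m-1}$ and $k$ copies of $u_m$. Summing a geometric series gives $\langle g_{S_m},e_i\rangle=sk$ for all $i\ge2$.

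Let $p_j$ be the probability, over the frame and $y\sim P_{S_j}$, that
$$\|y\|\le(1+\eta)\sigma\sqrt d\qquad\text{and}\qquad\langle y,e_i\rangle>(1-\eta)sk\ \text{ for all }2\le i\le j.$$
Since $\sigma=o(sk)$ and $k=o(\sigma\sqrt d)$, closeness to the Gaussian gives $p_m\ge1/2-o(1)$.

When $y\sim P_{S_{j-1}}$, the vector $e_j$ is conditionally uniform on the unit sphere orthogonal to $e_1,\dots,e_{j-1}$. Given the norm bound on $y$, Fact 2.2 shows that the condition on $e_j$ holds with probability at most
$$\exp\Big(-\frac{(d-m)(1-\eta)^2s^2k^2}{2(1+\eta)^2\sigma^2d}\Big)\le e^{-(1+\eta)\varepsilon_0h}.$$
Here we used $s^2k^2\ge(2-\eta)hk$. Group privacy therefore gives
$$p_j\le e^{-\eta\varepsilon_0h}p_{j-1}+he^{\varepsilon_0h}\delta\qquad\text{for }2\le j<m.$$
Since $\eta\varepsilon_0h(m-2)\ge L$, we get $p_{m-1}\le\delta+mhe^{\varepsilon_0h}\delta$. One more application of group privacy gives
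$$p_m\le e^{\varepsilon_0k}(p_{m-1}+k\delta)\le O(mL)\,\delta^\eta=o(1),$$
a contradiction. $\square$

## References

[ACG+16] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.

[AFT22] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

[Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.

[BCSZ18] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518.

[BCW11] A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

[BDF+18] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.

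[BDLS20] Z. Bu, J. Dong, Q. Long, W. J. Su. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.

[Bor75] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.

[CGH+25] L. Chua et al. Balls-and-bins sampling for DP-SGD. AISTATS, 2025.

[CGK+24] L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, C. Zhang. How private are DP-SGD implementations? ICML, 2024.

[DO26] A. Dong, A. Özgür. Less random, more private: what is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072.

[DSZ21] J. Dong, W. J. Su, L. Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721.

[EvD26] M. B. Ertan, M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237.

[Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

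[FMT26] V. Feldman, A. McMillan, K. Talwar. Counting on dummies: privacy amplification with observable counts and truncated batches. arXiv:2610.42139.

[FS25] V. Feldman, M. Shenfeld. Privacy amplification by random allocation. NeurIPS, 2025.

[FS26] V. Feldman, M. Shenfeld. Privacy amplification by shuffling via random allocation among clones. arXiv, November 2026.

[SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

[WBP26] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. ICML, 2026. arXiv:2606.08681.

[Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2002.
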